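# Communication lower bounds and a matching pseudoinverse-free method for tensor least squares under t-product

Claude

*Autonomous unpublished manuscript*

**Abstract** Average block Kaczmarz methods avoid pseudoinverses and are intended for distributed computing. We ask how much communication *any* distributed method needs. The coefficient tensor has size $N_1\times\cdots\times N_p$, full column rank and condition number at most $\kappa$. Its horizontal and lateral slices are divided among processors of unlimited computing power, none holding more than two thirds of either. Put $L=N_3\cdots N_p$, and let $\kappa$ and $N_2$ exceed an absolute constant. We prove that every randomized protocol, with any number of rounds, needs $\Omega(LN_2\min\{\kappa,N_2\})$ bits in the worst case to reach a sufficiently small constant accuracy. A pseudoinverse-free iteration reaches accuracy $\varepsilon$ for $K$ right-hand sides with $O((N_1+N_2)KL\kappa\log(1/\varepsilon))$ bits. The bounds agree up to a constant when $N_1=O(N_2)$, $\kappa\le N_2$, and $K,\varepsilon$ are fixed. For $N_1\ge2N_2$ and polynomially small $\varepsilon$, the lower bound holds with $K\kappa$ in place of $\kappa$. To our knowledge, the lower bounds are new even for matrices and two processors.

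**Keywords** Tensor systems · T-product · Average block Kaczmarz · Communication complexity

## 1 Introduction

The t-product [1] and its higher-order version [2] treat a tensor as a matrix whose entries act by convolution. Restoring a blurred and noisy image or video then leads to an equation

$$\mathcal A*\mathcal X=\mathcal B, \tag{1}$$

which is usually ill-conditioned and inconsistent. Our target is its least-squares solution $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$.

Kaczmarz methods use one part of the data at a time. Strohmer and Vershynin [3] analyzed random row selection, and Zouzias and Freris [4] added column steps to handle inconsistency. Necoara [5] and Du, Si and Sun [6] studied averaged steps, which need no block pseudoinverses and suit distributed computation. For tensors, Ma and Molitor [7] introduced the basic iteration, and Huang and Zhong [8] gave an extended block method that uses pseudoinverses. An, Liang, Jiao and Liu [9] removed these pseudoinverses in their TREABK method and suggested studying higher orders.

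This work leaves a basic question. A processor that stores a block could invert it, or compute any other function of it, before sending a message. Can such local work remove the communication cost of ill-conditioning?

The lower bounds known to us do not decide this. Arjevani and Shamir [10] obtain a dependence on the condition number, but restrict the vectors that a processor may form. Braverman et al. [11] and Dereziński, Epperly and Meyer [12] allow access to the matrix only through matrix-vector products. For arbitrary messages, the bounds of Tsitsiklis and Luo [13] and Korhonen and Alistarh [14] are nearly linear in the dimension and do not grow with the condition number. Quadratic bounds are known over finite fields [15], for exact solutions [16], and for a single pass over real data [17].

We prove a lower bound for arbitrary interactive protocols that is linear in $\kappa$ up to $\kappa=N_2$ (Theorem 2), and we give a pseudoinverse-free upper bound (Theorem 1). For the normalized problem of Section 2, with $N_1=O(N_2)$, sufficiently large $\kappa\le N_2$, fixed $K$ and small fixed accuracy, the optimal cost is

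$$\Theta(\kappa\,N_2N_3\cdots N_p)\ \text{bits}.$$

In this range, no local computation saves more than a constant factor in the worst case.

The lower bound is the main contribution. Its key step shows that a short conversation cannot predict the middle coefficients of the characteristic polynomial of a product of two orthogonal matrices. Testing a solver through the smallest eigenvalues of a random matrix is an idea from [11]. Harmonic analysis and concentration were used for a different real communication problem by Klartag and Regev [18], and our passage to many copies follows Barak et al. [19]. The upper bound combines Nesterov's acceleration [20] with quantization of differences, as in [21, 22].

Section 2 fixes the model. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations

Tensors are real and are written in calligraphic letters. We take $p\ge3$, $N_1\ge N_2$, and

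$$\mathcal A\in\mathbb R^{N_1\times N_2\times N_3\times\cdots\times N_p},\qquad \mathcal B\in\mathbb R^{N_1\times K\times N_3\times\cdots\times N_p},\qquad L=N_3\cdots N_p.$$

Matrices are the case $L=1$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The exterior power $\Lambda^kU$ is the matrix of $k\times k$ minors of $U$. It satisfies $\Lambda^k(VU)=\Lambda^kV\,\Lambda^kU$. We put $\mathrm e_k(U)=\operatorname{tr}\Lambda^kU$. Integrals over $SO(n)$ refer to Haar probability measure. Mutual information $I$ is measured in nats.

### 2.2 Preliminaries

**Definition 1** [1, 2] Index the frontal slices by the group $\mathbb Z_{N_3}\times\cdots\times\mathbb Z_{N_p}$. The t-product is

$$(\mathcal A*\mathcal X)(g)=\sum_h\mathcal A(g-h)\mathcal X(h).$$

For a character $\xi$ of this group, the Fourier slice is $\hat{\mathcal A}(\xi)=\sum_g\overline{\xi(g)}\mathcal A(g)$. The singular values of $\mathcal A$ are those of all its Fourier slices.

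**Definition 2** Equation (1) is *$\kappa$-admissible* if all singular values of $\mathcal A$ lie in $[1/\kappa,1]$, $\|\mathcal B\|_F\le1$ and $\|\bar{\mathcal X}\|_F\le1$.

**Definition 3** Fix partitions $\{\mathcal I_i\}$ of the row indices and $\{\mathcal J_j\}$ of the column indices, as in [9]. Row processor $i$ knows the horizontal slices of $\mathcal A$ and $\mathcal B$ in $\mathcal I_i$. Column processor $j$ knows the lateral slices of $\mathcal A$ in $\mathcal J_j$.

In a *protocol*, the processors broadcast bits. Each bit is an arbitrary measurable function of the sender's data, the earlier bits and shared random coins. The bits and coins determine who speaks next, when to stop, and the output $\hat{\mathcal X}$. The protocol has *accuracy* $\varepsilon$ if $\mathbb E\|\hat{\mathcal X}-\bar{\mathcal X}\|_F^2\le\varepsilon^2$ on every $\kappa$-admissible equation. Its *cost* is the supremum of the expected number of bits over these equations.

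**Lemma 1** (Weyl; [23, Theorem 3.1]) *Let $n=2m$ and let $W$ be Haar distributed in $SO(n)$, with eigenvalues $e^{\pm i\theta_1},\dots,e^{\pm i\theta_m}$. Put $c_0=1$ and $c_k(\theta)=\sqrt2\cos k\theta$ for $k\ge1$. With respect to $\prod_jd\theta_j/\pi$ on $[0,\pi]^m$, the angles have density $\frac1{m!}\big(\det[c_{k-1}(\theta_j)]_{j,k=1}^m\big)^2$.*

**Lemma 2** [23, Theorem 5.17] *If $n\ge3$ and $F:SO(n)\to\mathbb R$ is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb P(F\ge\mathbb EF+u)\le\exp(-cnu^2/\ell^2)$ for $u>0$.*

**Lemma 3** [24, Theorem II.13], [25, Proposition 10.1] *Let $G$ be a standard Gaussian $a\times b$ matrix with $a\ge b$. With probability at least $1-2e^{-u^2/2}$, its singular values lie in $[\sqrt a-\sqrt b-u,\sqrt a+\sqrt b+u]$. For a fixed matrix $B$,*

$$\mathbb E\|G^\top B\|_2\le\sqrt b\,\|B\|_2+\|B\|_F.$$

## 3 The tensor quantized extended average algorithm

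As in [9], we keep a solution sequence and a sequence that estimates the least-squares residual. Here all blocks act at once. Row processors correct the residual, and column processors compute the averaged Kaczmarz direction. Only rounded corrections are broadcast.

Let $Q_h$ round each entry independently to one of the two nearest multiples of $h$, preserving its mean. The variance per entry is at most $h^2/4$. Put

$$D=(N_1+N_2)KL,\qquad T=\lceil9\kappa\rceil.$$

**Algorithm 1** Tensor quantized extended average method.

1. Initialize $\mathcal X=0$ and $\mathcal Z=0$.
2. For each stage $l=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, set $R=2^{-l}$ and $\mathcal W=\mathcal X$. For $k=0,\dots,T-1$:
   - Set $\theta=2/(k+4)$, $h=2\theta R/\sqrt{TD}$ and $\mathcal Y=(1-\theta)\mathcal X+\theta\mathcal W$.
   - The row processors broadcast their parts of $Q_h(\mathcal B-\mathcal A*\mathcal Y-\mathcal Z)$, and everyone adds this to $\mathcal Z$.
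   - The column processors broadcast their parts of $\mathcal U=Q_h(\mathcal A^\top*\mathcal Z)$.
   - Everyone sets $\mathcal X=\mathcal Y+\mathcal U/2$ and $\mathcal W=\mathcal W+\mathcal U/(2\theta)$.
3. Output $\mathcal X$.

An entry $jh$ is sent in signed unary code, using at most $|j|+2\le j^2+2$ bits.

**Theorem 1** *For all partitions, $\kappa\ge1$ and $0<\varepsilon\le1/2$, Algorithm 1 has accuracy $\varepsilon$ and cost $O((N_1+N_2)KL\kappa\log(1/\varepsilon))$.*

*Proof* Write tensors as vectors and multiplication by $\mathcal A$ as a matrix $A$. Let $f(x)=\frac12\|A(x-\bar x)\|^2$. Condition on the start of one iteration, mark updated values by a prime, and put $d=\nabla f(y)=A^\top(Ay-b)$.

The error $e=z'-(b-Ay)$ has mean zero and $\mathbb E\|e\|^2\le N_1KLh^2/4$. Hence $\mathbb Eu=-d$ and

$$S:=\mathbb E\|u\|^2\le\|d\|^2+Dh^2/4=\|d\|^2+\theta^2R^2/T.$$

Expanding squares gives

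$$\mathbb Ef(x')\le f(y)-\tfrac12\|d\|^2+\tfrac18S,$$

$$\theta^2\,\mathbb E\|w'-\bar x\|^2=\theta^2\|w-\bar x\|^2-\theta\langle d,w-\bar x\rangle+\tfrac14S.$$

Since $\theta(w-\bar x)=(1-\theta)(y-x)+\theta(y-\bar x)$ and $f$ is a convex quadratic,

$$f(y)-\theta\langle d,w-\bar x\rangle\le(1-\theta)\big(f(x)-\tfrac12\|A(y-x)\|^2\big).$$

Combining these relations with $\theta\le1/2$, we obtain

$$\mathbb E\big[f(x')+\theta^2\|w'-\bar x\|^2\big]+\tfrac14\|A(y-x)\|^2+\tfrac18S\le(1-\theta)f(x)+\theta^2\|w-\bar x\|^2+\frac{\theta^2R^2}{2T}.$$

Suppose $\mathbb E\|x_0-\bar x\|^2\le R^2$ at the start of a stage, as holds for $l=0$. Divide by $\theta_k^2$ and sum over the stage. Since $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $(1-\theta_0)/\theta_0^2=2$,

$$\frac{(T+3)^2}4\mathbb Ef(x_T)+\sum_k\theta_k^{-2}\,\mathbb E\Big[\tfrac14\|A(y_k-x_k)\|^2+\tfrac18\|u_k\|^2\Big]\le\tfrac52R^2. \tag{2}$$

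Thus $\mathbb E\|x_T-\bar x\|^2\le2\kappa^2\,\mathbb Ef(x_T)\le R^2/4$, and the accuracy follows by induction.

Inequality (2) also gives

$$\sum_kh_k^{-2}\,\mathbb E\big[\|A(y_k-x_k)\|^2+\|u_k\|^2\big]\le5TD.$$

The column messages therefore cost $O(TD)$ bits per stage. The first row message is $b+e_0$, and $\|b\|^2/h_0^2\le TD$. Every later row message equals

$$e_k-e_{k-1}-A(y_k-x_k)-\tfrac12Au_{k-1},$$

where $k-1$ means the preceding iteration, possibly in the preceding stage. In all cases $h_{k-1}\le2h_k$. So the row messages also cost $O(TD)$ bits per stage. □

**Remark 1** With just two row processors, column processors are unnecessary. Processor $i$ tracks $A_i^\top(b_i-A_iy)$ in place of $b_i-A_iy$, and $u$ is the sum of the two tracked vectors. Since $\|A_i\|_2\le1$, the same proof applies with $D=2N_2KL$.

## 4 Lower bounds for arbitrary protocols

**Theorem 2** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Suppose that $\kappa,N_2\ge\kappa_0$, and that $|\mathcal I_i|\le2N_1/3$ and $|\mathcal J_j|\le2N_2/3$ for all $i,j$.*

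1. *Every protocol of accuracy $\varepsilon\le\varepsilon_0$ has cost at least $cLN_2\min\{\kappa,N_2\}$.*
2. *If $N_1\ge2N_2$, every protocol of accuracy $\varepsilon\le\min\{K\kappa,N_2\}^{-5}$ has cost at least $cLN_2\min\{K\kappa,N_2\}$.*

*Both statements hold even if every processor knows $\mathcal B$.*

We first study two players who hold orthogonal matrices $U$ and $V$. We show that they cannot cheaply estimate $\|(I-VU)^{-1}b\|$ for a random $b$. We then place many copies of this problem in one tensor equation.

### 4.1 The input distribution

Let $n=2m$, $U,V\in SO(n)$ and $W=VU$. Define

$$P(\varphi)=\prod_{j=1}^m(2\cos\varphi-2\cos\theta_j)=\sum_{k=0}^n(-1)^k\mathrm e_k(W)e^{i(k-m)\varphi},\qquad Y=\frac{\|(I-W)^{-1}\|_F^2}{m^2}.$$

Then $P(0)=\det(I-W)\in[0,2^n]$ and $P''(0)=-m^2YP(0)$. Consequently,

$$P(0)(1-Y)=\sum_{k=0}^n(-1)^k\,\frac{4k(n-k)}{n^2}\,\mathrm e_k(W). \tag{3}$$

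We have $\mathrm e_k=\mathrm e_{n-k}$ and $\mathrm e_0=1$. For $0<k<n$, the Haar mean of $\mathrm e_k$ is zero. Indeed, a principal minor changes sign when we negate one row inside its index set and one row outside it.

It follows that $P(0)/2$ is a probability density on $SO(n)\times SO(n)$. Call this law $\mu$. By (3),

$$\mathbb E_\mu Y=1. \tag{4}$$

**Lemma 4** *Under $\mu$, the expected number of angles $\theta_j$ per unit length is at most $n/\pi$. For $0<a\le1$,*

$$\mu(\min_j\theta_j\le a/m)\ge ca^3.$$

*Proof* Multiply the density in Lemma 1 by $\prod_j\sin^2(\theta_j/2)$ and normalize. This replaces the functions $c_{k-1}$ by the orthonormal functions $\sqrt2\sin((k-\frac12)\theta)$. The angles thus form a determinantal process with intensity $\frac2\pi\sum_{k=1}^m\sin^2((k-\frac12)\theta)$.

The number of angles in $[0,a/m]$ therefore has mean $\lambda\ge ca^3$. The two-point intensity is at most the product of the one-point intensities, so the second moment is at most $\lambda+\lambda^2$. By Cauchy–Schwarz, this number is nonzero with probability at least $\lambda/(1+\lambda)$. □

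**Lemma 5** *Under Haar measure, $\mathbb E|P(\varphi)|\le2\sqrt{1+4n|\varphi|}$ for all real $\varphi$.*

*Proof* Fix $s\in[0,1)$ and put $w(\theta)=|1-se^{i\theta}|^{-2}$. Consider the Bernstein–Szegő polynomials

$$p_0=\sqrt{1-s^2},\qquad p_k(\theta)=\sqrt2\big(\cos k\theta-s\cos(k-1)\theta\big)\quad(k\ge1).$$

For $k\ge1$ we have $wp_k=\sqrt2\sum_{l\ge0}s^l\cos(k+l)\theta$. Hence the $p_k$ are orthonormal for $w\,d\theta/\pi$. With $\theta_{m+1}=\varphi$, the Vandermonde formula gives

$$\det[p_{k-1}(\theta_j)]_{j,k=1}^{m+1}=\sqrt{\tfrac{1-s^2}2}\;P(\varphi)\det[c_{k-1}(\theta_j)]_{j,k=1}^m.$$

Expand the left side along its last row, square, and integrate against $\prod_{j\le m}w(\theta_j)d\theta_j/\pi$. Orthonormality and Lemma 1 yield

$$\mathbb E\frac{P(\varphi)^2}{\det(I-sW)}=\frac2{1-s^2}\sum_{k=0}^mp_k(\varphi)^2.$$

If $0<|\varphi|\le1$, take $s=1-|\varphi|$, so that $p_k(\varphi)^2\le8\varphi^2$ for $k\ge1$. If $|\varphi|>1$, take $s=0$. In both cases the right side is at most $2(1+8m|\varphi|)$. Now apply Cauchy–Schwarz and $\mathbb E\det(I-sW)=1+s^n\le2$. For $\varphi=0$, use $\mathbb EP(0)=2$. □

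### 4.2 The middle coefficients are unpredictable

The next lemma says that $\Lambda^kU$ has a very small mean, even after conditioning on an event of probability $e^{-\delta n^2}$.

**Lemma 6** *For each $\gamma\in(0,1/4]$ there is $\delta>0$ such that the following holds for all large $n$. If $\gamma n\le k\le n/2$, $0\le\alpha\le e^{\delta n^2}$ and $\int\alpha\le1$, then*

$$\Big\|\int\alpha(U)\Lambda^kU\,dU\Big\|_F\le2^{1-\gamma n/8}.$$

*Proof* Fix a real matrix $X$ with $\|X\|_F=1$, and put $F(U)=\langle X,\Lambda^kU\rangle$. We bound $F^2$ by a function whose logarithm is Lipschitz.

Choose $t\in(0,1)$, depending only on $\gamma$, such that $2(2-t^2)/(1+t)\le2^{\gamma/4}$. Define

$$A_U=\begin{bmatrix}I&tU^\top\\ tU&I\end{bmatrix},\qquad \psi_U=\bigwedge_{i=1}^n\frac{(e_i,Ue_i)}{\sqrt2}\in\Lambda^n\mathbb R^{2n}.$$

The eigenvalues of $A_U$ are $1\pm t$. The vector $\psi_U$ is a unit eigenvector of the positive definite matrix $\Lambda^nA_U$, with eigenvalue $(1+t)^n$.

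Let $E_k$ be spanned by the wedge basis vectors with $n-k$ indices in the first half and $k$ in the second. The coordinates of $\psi_U$ in $E_k$ are $2^{-n/2}$ times the $k\times k$ minors of $U$, with signs independent of $U$. Hence $F(U)=2^{n/2}\langle x,\psi_U\rangle$ for a fixed unit vector $x\in E_k$. Therefore

$$F(U)^2\le H(U):=\Big(\frac2{1+t}\Big)^n\langle x,(\Lambda^nA_U)x\rangle.$$

*The mean of $H$.* Average $\Lambda^nA_U$ over the full group $O(n)$. The result commutes with signed permutations of either half. It is therefore diagonal, and it is a scalar on $E_k$.

This scalar is the mean principal minor of $A_U$ on a set $I'\cup J$, where $I'$ has $n-k$ indices in the first half and $J$ has $k$ in the second. By the Schur complement formula, that minor equals the $J$-principal minor of the positive definite matrix $S=I-t^2U_{:,I'}U_{:,I'}^\top$. All principal minors of $S$ sum to

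$$\det(I+S)=2^k(2-t^2)^{n-k}.$$

There are $\binom nk\ge\binom{2k}k\ge4^k/(n+1)$ choices of $J$, so the scalar is at most $(n+1)2^{-k}(2-t^2)^n$. Passing to $SO(n)$ at most doubles the mean of a nonnegative function. For large $n$, we get

$$\int H\le2(n+1)2^{-3\gamma n/4}\le2^{-\gamma n/2}.$$

*Concentration of $H$.* Write $A_{U'}=A_U^{1/2}(I+E)A_U^{1/2}$. Then $I+E$ is positive definite and

$$\|E\|_*\le\frac{2\sqrt n}{1-t}\|U-U'\|_F.$$

Since $\Lambda^n(I+E)\preceq e^{\|E\|_*}I$, we have $H(U')\le e^{\|E\|_*}H(U)$. Thus $\log H$ is $2\sqrt n/(1-t)$-Lipschitz. Jensen's inequality and Lemma 2, with $u=(\gamma n/4)\log2$, give

$$\mathbb P(H>2^{-\gamma n/4})\le e^{-2\delta n^2}$$

for some $\delta=\delta(\gamma)>0$. Also $|F|\le2^{n/2}$ everywhere. Hence

$$\Big|\int\alpha F\Big|\le2^{-\gamma n/8}+2^{n/2}e^{-\delta n^2}.$$

Taking the supremum over $X$ proves the lemma. □

**Lemma 7** *For each $\zeta>0$ there is $\delta>0$ such that the following holds for all large even $n$. Let $\alpha_\pi,\beta_\pi:SO(n)\to[0,1]$ be countably many functions with $\sum_\pi\alpha_\pi(U)\beta_\pi(V)\le1$. Obtain $\alpha'_\pi$ by replacing all values of $\alpha_\pi$ above $e^{\delta n^2}\int\alpha_\pi$ by zero, and define $\beta'_\pi$ likewise. Then $\omega(U,V)=\sum_\pi\alpha'_\pi(U)\beta'_\pi(V)$ satisfies*

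$$|\mathbb E_\mu[\omega(1-Y)]|\le\zeta.$$

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For $\gamma\le1/4$, put $\psi(x)=4x(1-x)\chi(x/\gamma)$. Using $\mathrm e_k=\mathrm e_{n-k}$, rewrite (3) as

$$\tfrac12P(0)(1-Y)=\sum_{k=0}^n(-1)^k\psi(k/n)\mathrm e_k(W)+\sum_{\gamma n\le k\le n/2}q_k\mathrm e_k(W),\qquad|q_k|\le1. \tag{5}$$

We integrate both sums against $\omega$ under Haar measure.

We have $\|\psi\|_{L^1}\le C\gamma^2$ and $\|\psi''\|_{L^1}\le C$. Thus $\psi(x)=\int\hat\psi(t)e^{itx}dt$ with $|\hat\psi(t)|\le C\gamma^2/(1+\gamma^2t^2)$. The first sum in (5) equals $\int\hat\psi(t)e^{it/2}P(t/n)\,dt$. By Lemma 5, its Haar $L^1$ norm is at most

$$C\int\frac{\gamma^2\sqrt{1+4|t|}}{1+\gamma^2t^2}\,dt\le C\sqrt\gamma.$$

Since $0\le\omega\le1$, we can fix $\gamma$ so that this sum contributes at most $\zeta/2$.

Take $\delta$ from Lemma 6. For each $k$ in the second sum,

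$$\begin{aligned}\Big|\iint\omega\,\mathrm e_k(VU)\Big|&\le\sum_\pi\Big\|\int\alpha'_\pi\Lambda^kU\Big\|_F\Big\|\int\beta'_\pi\Lambda^kV\Big\|_F\\&\le2^{2-\gamma n/4}\sum_\pi\int\alpha_\pi\int\beta_\pi\le2^{2-\gamma n/4}.\end{aligned}$$

For large $n$, these terms total at most $\zeta/2$. □

### 4.3 Many independent copies

Let $(U,V)\sim\mu$, and let $G$ be an independent standard Gaussian $n\times K$ matrix. Put

$$r=\|(I-W)^{-1}Ge_1\|.$$

**Lemma 8** *There are absolute constants $\eta,c>0$ such that the following holds for all large even $n$ and all $g,K\ge1$. Let $\mathcal G$ be an event for $(U,V,G)$ of probability at least $1-\eta$. Draw $g$ independent triples $(U_j,V_j,G_j)$, each conditioned on $\mathcal G$. Alice sees all $U_j$, Bob sees all $V_j$, and both see all $G_j$. If a protocol outputs estimates with*

$$\frac1g\sum_j\mathbb P(|\hat r_j-r_j|>m)\le\eta,$$

*then its expected length $\ell$ is at least $cgn^2$ bits.*

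*Proof* We may assume $\ell<\infty$.

*Step 1: $r$ carries information about $Y$.* If some angle is at most $a/m$ with $a\le1$, then $Y\ge2$. Moreover, $r\ge m/a$ with conditional probability at least $e^{-1/2}$, as one sees by projecting $Ge_1$ onto the corresponding invariant plane. On the other hand, $\mathbb E[r^4\mid W]\le3m^4Y^2$.

For $a<1/2$, define

$$\Delta=\mathbf 1_{\{r\ge m/a,\ Y\ge2\}}-\mathbf 1_{\{r\ge(1/a-2)m,\ Y<1\}}.$$

Before conditioning on $\mathcal G$, Lemma 4 and Markov's inequality give $\mathbb E\Delta\ge ca^3-3(1/a-2)^{-4}$. Fix $a$ so small that this bound is a positive constant $c_*$. Set $\eta=\zeta=c_*/10$, and take $\delta$ from Lemma 7.

*Step 2: isolating one copy.* Let $\Omega$ consist of the coins and all $G_j$. Let $\Pi$ be the transcript, and put $S_j=(\Omega,U_{<j},V_{>j})$. Given $\Omega$, the pairs $(U_j,V_j)$ are independent. In particular, $V_{<j}$ is independent of $U_j$ given $(S_j,V_j)$. Hence

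$$\sum_jI(U_j;\Pi\mid S_j,V_j)\le\sum_jI(U_j;\Pi\mid\Omega,U_{<j},V_1,\dots,V_g)\le\ell.$$

The last step uses the chain rule and the fact that transcripts form a prefix-free code given $\Omega$. The symmetric argument uses the reverse order. Therefore

$$I_j:=I(U_j;\Pi\mid S_j,V_j)+I(V_j;\Pi\mid S_j,U_j)\quad\text{satisfies}\quad\sum_jI_j\le2\ell. \tag{6}$$

Fix $j$ and omit it from the variables. Given $\Omega$, a transcript imposes separate conditions on Alice's and Bob's inputs. Given $S$, the remaining inputs $U_{>j}$ and $V_{<j}$ are independent of each other and of $(U,V)$. Integrating them out gives

$$\mathbb P(\Pi=\pi\mid S,U,V)=\alpha_{S,\pi}(U)\beta_{S,\pi}(V),$$

with both factors in $[0,1]$.

Let $\nu$ be the law of $(S,U,V)$. Let $\nu_0$ be this law when the $j$th triple is not conditioned on $\mathcal G$. Under $\nu_0$, the variable $S$ is independent of $(U,V)\sim\mu$. Since $\nu=\nu_0(\cdot\mid\mathcal G)$, the two expectations of any $[-1,1]$-valued function differ by at most $2\eta$.

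*Step 3: bounding the truncation.* Let $\tau_j$ be the probability that $\alpha_{S,\Pi}(U)$ or $\beta_{S,\Pi}(V)$ is replaced by zero in Lemma 7.

The density of $\nu$ with respect to $\nu_0(dS)\,dU\,dV$ is at most $2^n$. The marginal density of $(S,V)$ is at least $2^{-n}$, except with probability $2^{-n}$. Outside this exception, the conditional density of $U$ is at most $4^n$, so

$$\iota:=\log\frac{\mathbb P(\Pi\mid S,U,V)}{\mathbb P(\Pi\mid S,V)}\ge\log\frac{\alpha_{S,\Pi}(U)}{\int\alpha_{S,\Pi}}-2n.$$

We have $\mathbb E\iota=I(U;\Pi\mid S,V)$ and $\mathbb Ee^{-\iota}\le1$. Thus $\mathbb E\max\{\iota,0\}\le I(U;\Pi\mid S,V)+1$. Markov's inequality, applied for both players, gives

$$\tau_j\le2^{1-n}+\frac{I_j+2}{\delta n^2-2n}. \tag{7}$$

*Step 4: comparing the estimates.* Let $\omega_S$ be the sum of $\alpha'_{S,\pi}\beta'_{S,\pi}$ over transcripts with $\hat r<(1/a-1)m$. Then $1-\omega_S$ is the conditional probability of the event $\mathcal E$ that truncation occurs or $\hat r\ge(1/a-1)m$.

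Put $\sigma=\mathbf 1_{\{Y\ge2\}}-\mathbf 1_{\{Y<1\}}$, so that $\sigma\le Y-1$. Lemma 7 and (4) give

$$\zeta\ge\mathbb E_{\nu_0}[\omega_S(1-Y)]=\mathbb E_{\nu_0}[(1-\omega_S)(Y-1)]\ge\mathbb E[\mathbf 1_{\mathcal E}\sigma]-2\eta.$$

If there is no truncation and $|\hat r-r|\le m$, then $\mathbf 1_{\mathcal E}\sigma\ge\Delta$. In every case, $\mathbf 1_{\mathcal E}\sigma\ge\Delta-1$. Since $\mathbb E_\nu\Delta\ge c_*-2\eta$, we obtain

$$\zeta\ge c_*-4\eta-\mathbb P(|\hat r_j-r_j|>m)-\tau_j.$$

Averaging over $j$ yields $\frac1g\sum_j\tau_j\ge0.4c_*$. Together with (6) and (7), this gives $\ell\ge cgn^2$ for large $n$. □

### 4.4 Proof of Theorem 2

*Placing the copies in a tensor.* Divide the row processors between Alice and Bob so that each player has at least one third of the rows. This is possible because no block exceeds two thirds. Divide the column processors in the same way.

Let $n$ be the largest even integer not exceeding $c_1\min\{\kappa,N_2\}$ in part 1, or $c_1\min\{K\kappa,N_2\}$ in part 2. Here $c_1\le1/3$ is a small absolute constant, and $\kappa_0$ is chosen large afterwards. We use blocks

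$$M=\frac12\begin{bmatrix}U&-I\\-I&V\end{bmatrix}.$$

If $M(x',x'')=(v',v'')$, then

$$(VU-I)x'=2(Vv'+v''),\qquad(UV-I)x''=2(v'+Uv''). \tag{8}$$

Hence $\|M\|_2\le1$ and $\|M^{-1}\|_2\le4m\sqrt Y$.

In a Fourier slice, place $\lfloor N_2/(3n)\rfloor$ such blocks on disjoint rows and columns. Put each $U$ in Alice's rows and columns, and each $V$ in Bob's. Give every unused column a single entry $1$ in a separate unused row.

Use the same real slice at $\xi$ and $\bar\xi$, and independent blocks for different conjugate pairs. The resulting tensor is real. Each player can simulate their processors, because the other player's matrices occur in none of their rows or columns.

There are at least $L/2$ conjugate pairs, counting a real character as one pair. The tubes $t_\xi=\operatorname{Re}\xi/\|\operatorname{Re}\xi\|$, one per pair, are orthonormal, and

$$\mathcal A*(X\otimes t_\xi)=(\hat{\mathcal A}(\xi)X)\otimes t_\xi.$$

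Taking $\mathcal B$ along these tubes therefore embeds $g\ge LN_2/(12n)$ separate systems isometrically. It remains to extract the estimates required by Lemma 8. That lemma then gives cost at least $cgn^2\ge cLN_2n/12$, as claimed.

*Part 1.* Use one lateral slice of $\mathcal B$ and set the others to zero. Put $y=2/\eta$ and

$$\mathcal G=\{Y\le y,\ r^2\le ym^2\}.$$

Since $\mathbb EY=1$ and $\mathbb Er^2=m^2$, this event has probability at least $1-\eta$. On it, $\|M^{-1}\|_2\le\kappa$ if $c_1$ is small.

For the right-hand side $(0,-Ge_1/2)$, the solution is $(x,Ux)$ with $x=(I-W)^{-1}Ge_1$. Divide all right-hand sides by $m\sqrt{2gy}$. The tensor equation is then $\kappa$-admissible.

Undo the scaling in the output, and set $\hat r_j=\|\hat x_j\|$. Markov's inequality gives

$$\frac1g\sum_j\mathbb P(|\hat r_j-r_j|>m)\le2y\varepsilon^2.$$

This is at most $\eta$ when $\varepsilon\le\varepsilon_0:=\eta/2$.

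*Part 2.* For bounded $K$, part 1 suffices. Otherwise use only $\min\{K,n\}$ lateral slices, and call this number $K$. We append $K$ public rows to each block to improve its conditioning.

Let $E_0$ be the invariant subspace of $W$ for angles at most $\theta_0=c_2K/n$, where $c_2$ is small in terms of $\eta$. Let $B$ be the inverse of $I-W$ on $E_0^\perp$, extended by zero on $E_0$. Lemma 4 and $|1-e^{i\theta}|\ge2\theta/\pi$ give

$$\mathbb E\dim E_0\le c_2K,\qquad\|B\|_2\le2/\theta_0,\qquad\mathbb E\|B\|_F^2\le2n/\theta_0.$$

Thus $\dim E_0\le K/2$ except with probability $2c_2$. For $K$ above an absolute constant, Lemma 3 and Markov's inequality provide an event $\mathcal G$ of probability at least $1-\eta$ on which

$$Y\le C,\qquad\|G\|_2\le3\sqrt n,\qquad\|G^\top B\|_2\le\frac{Cn}{\sqrt K},\qquad\|G^\top x\|\ge\frac{\sqrt K}4\|x\|\quad(x\in E_0).$$

Every $x\in\mathbb R^n$ has the form $x_0+B(I-W)x$ with $x_0\in E_0$. On $\mathcal G$,

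$$\frac{\sqrt K}4\|x_0\|\le\|G^\top x\|+\frac{Cn}{\sqrt K}\|(I-W)x\|.$$

Since $K\le n$, it follows that

$$\|x\|\le\frac{Cn}K\Big(\|(I-W)x\|+\frac{\|G^\top x\|}{\sqrt n}\Big). \tag{9}$$

Put $\tilde G=\frac1{3\sqrt n}\begin{bmatrix}G\\0\end{bmatrix}\in\mathbb R^{2n\times K}$. Replace each block system by the least-squares problem

$$\frac12\begin{bmatrix}M\\ \tilde G^\top\end{bmatrix}X=\frac12\begin{bmatrix}0\\I_K\end{bmatrix}.$$

The extra rows fit because $N_1\ge2N_2$. By (8), (9) and $x''=Ux'-2v'$, the singular values of this matrix lie in $[K/(Cn),1]$. For small $c_1$ and large $\kappa_0$, this interval is contained in $[1/\kappa,1]$.

The solution is $X=(M^\top M+\tilde G\tilde G^\top)^{-1}\tilde G$. Both it and the right-hand side have Frobenius norm at most $Cn$. Dividing all right-hand sides by $Cn\sqrt g$ therefore gives an admissible equation.

Let $\Gamma=\tilde G^\top(M^\top M)^{-1}\tilde G$. The Woodbury identity and elimination in $M^\top$ give

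$$I-\tilde G^\top X=(I+\Gamma)^{-1},\qquad\Gamma_{11}=\frac8{9n}\|(I-W^\top)^{-1}Ge_1\|^2=\frac{8r^2}{9n}. \tag{10}$$

The last equality holds because $W$ is normal. On $\mathcal G$, we also have $\|I+\Gamma\|_2\le Cn^2$.

Now $\varepsilon\le(c_1/n)^5$. After undoing the scaling, Markov's inequality gives $\|\hat X_j-X_j\|_F\le Cc_1^5n^{-4}$, except with average probability $\eta$. When this holds and $c_1$ is small, inverting $I-\tilde G_j^\top\hat X_j$ recovers $\Gamma_j$ with spectral error at most one. By (10), it recovers $r_j$ with error at most $\sqrt{9n/8}\le m$. This calculation uses only public data, so Lemma 8 applies.

In both parts $\mathcal B$ is public, which proves the last assertion of the theorem. □

**Corollary 1** *Fix $\varepsilon\le\varepsilon_0$.*

1. *Let two processors each hold half the rows of a $\kappa$-admissible $N\times N$ system, where $\kappa_0\le\kappa\le N$. The optimal cost of accuracy $\varepsilon$ is $\Theta(N\kappa)$. In particular, it is $\Theta(N^2)$ for $\kappa=N$.*
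2. *Let $\kappa,N_2\ge\kappa_0$. Suppose an algorithm of accuracy $\varepsilon$ makes $q$ passes over the horizontal slices in their given order, keeps $s$ bits between slices, and computes its output from its final memory. Then $qs\ge cLN_2\min\{\kappa,N_2\}$.*

*Proof* The first statement follows from Theorem 2 and Remark 1. For the second, give the two halves of the stream to two row processors. They simulate the algorithm by broadcasting its memory twice per pass. □

## 5 Conclusion

For tensors of every order, we have determined the worst-case communication cost of admissible least-squares problems up to a constant. This holds under the partition condition of Theorem 2, for $N_1=O(N_2)$, $\kappa_0\le\kappa\le N_2$, fixed $K$ and small fixed accuracy. A pseudoinverse-free method attains this cost. For growing $K$, the bounds differ by $O(\log(K\kappa))$ when $2N_2\le N_1=O(N_2)$, $K\kappa\le N_2$ and $\varepsilon=(K\kappa)^{-5}$.

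These results count communicated bits in the worst case. Block pseudoinverses may still help on particular tensors, and we report no numerical experiments. We have not proved that the factor $\log(1/\varepsilon)$ must multiply $\kappa$, or that the full factor $K$ is necessary at constant accuracy.
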